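# Paying One's Way: An Elementary Proof of Near-Optimal Learning in Multi-Stage Games with Imperfect Monitoring

Claude

*Autonomous unpublished manuscript*

**Keywords:** *Learning in Games; Safety Level; Imperfect Monitoring*

**Abstract.** Kuminov and Tennenholtz showed that an agent can nearly attain the safety level of an unknown multi-stage game in polynomially many rounds, without seeing its opponent's actions. We give a short, self-contained proof based on a four-step learning rule. It consists of a one-round inequality, a single supermartingale and a telescoping sum. It uses no model of the game, no concentration inequality and no regret bound for bandits.

## 1 Introduction

An agent that knows the game it is playing can secure its safety level against any opponent. It is natural to ask whether an agent that must learn the game while playing can do almost as well. In a multi-stage game, the players' actions determine both the payoff and the next state. Under imperfect monitoring the agent sees the states and its own actions and payoffs, but never the opponent's actions. It therefore cannot simply fill in the payoff matrices.

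For a single state, the problem is solved by algorithms for adversarial bandits [1]. For many states with perfect monitoring, it is solved by R-max [5]. Kuminov and Tennenholtz [8] treated many states with imperfect monitoring, for generic games with a reset action. Their algorithm matches payoffs to hidden actions by comparing sampled frequencies, refines partitions of those actions, and repeatedly solves an optimistic model. Its analysis takes six lemmas.

Later work removed genericity. Tian et al. [15] bounded the regret of a variant of V-learning [2] against the value of the game. Liu et al. [10] did the same for the epoch-based variant of Mao et al. [11], and theirs is the simplest earlier route known to us. It combines an anytime high-probability regret bound for adversarial bandits, confidence bonuses, Azuma's inequality, and a summation by parts over growing epochs. The optimal dependence on the number of episodes, up to logarithms, was recently obtained by a computationally inefficient algorithm [9].

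This paper proves the guarantee of [8] from the arithmetic–geometric mean inequality and Markov's inequality. Every state keeps some money and quotes a price, which it lowers when the money runs low. A supermartingale shows that prices are unlikely ever to fall much below the true values. Conservation of money shows that the agent earns nearly what the initial state quotes. The contribution is the simplicity of this argument; the rates in [9, 10, 15] are better than ours.

Several ingredients are borrowed. Choosing actions in proportion to accumulated payoffs is the rule of Roth and Erev [13], whose long-run payoffs in repeated games were analyzed by Beggs [4]. Payments from each step to the preceding one come from Holland's bucket brigade [7]. Conserved money is central to Baum's artificial economy [3], and Oesterheld et al. [12] use wealth to bound cumulative overestimation. Rewarding a local learner with its payoff plus an optimistic estimate of the next state is the idea of V-learning [2]. Estimates that only decrease appear in delayed Q-learning [14]. Our potential is a form of the classical Lyapunov function of the replicator dynamics [6].

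Our statement differs from the wording of Theorem 1 in [8] in two ways. First, we prove that an efficient algorithm with the stated guarantee exists by exhibiting a new one, and we make no claim about the algorithm of [8]. Second, we make the unit of payoff explicit. Section 2.1 shows that without a unit the guarantee is false for every algorithm.

## 2 The setting

**Definition 1.** *A multi-stage game has a finite set of states $S$ with an initial state $start$, and finite action sets $X_1$ for the agent and $X_2$ for the opponent. If the players choose $a\in X_1$ and $b\in X_2$ in state $s$, the agent receives $U_s(a,b)\in[0,U_{max}]$ and the game moves to $f(s,a,b)$. The action $reset\in X_1$ always pays $0$ and leads to $start$.*

The agent knows $S$, $X_1$ and $U_{max}$, and it observes the states and its own actions and payoffs. The opponent knows the game and the entire history. Given the history, the two players draw their actions independently. In [8], payoffs other than that of $reset$ are also positive and *generic*, meaning that $U_s(a,b)\ne U_s(a,b')$ for $b\ne b'$. We need neither assumption.

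Write $U^i$ for the agent's payoff in round $i$. For a given horizon $T$, the benchmark is what an informed agent can secure by playing $T$ rounds and then resetting:

$$V(T)=\max_{p_1}\min_{p_2}E_{p_1,p_2}\left[\frac1{T+1}\sum_{i=1}^TU^i\right].$$

Here $p_1$ and $p_2$ range over the policies of the agent and the opponent. Given $0<\epsilon,\delta<1$, we seek an efficient algorithm and a polynomial learning time $\hat l$ such that, against every opponent,

$$Pr\left[\forall l\ge\hat l:\ \frac1l\sum_{i=1}^lU^i\ge(1-\epsilon)V(T)\right]\ge1-\delta.\tag{1}$$

This is the formal goal set in [8]. It also covers the expected average payoff. Since payoffs are nonnegative, (1) with parameters $\epsilon/2$ and $\min(\delta,\epsilon/2)$ makes that expectation at least $(1-\epsilon)V(T)$.

### 2.1 Payoffs without a unit

The learning time stated in [8] is polynomial in $|X_1|,|X_2|,|S|,T,U_{max},1/\epsilon$ and $1/\delta$. This is impossible if $V(T)$ may be arbitrarily small, as the following example shows. The example plays no part in the proof of the theorem.

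Let $p=2^{-n}$, $k=10(n+2)$, $T=n+1$ and $U_{max}=1$. The states are $0,\dots,n$, with $start=0$. The agent's actions are $1,\dots,k$ and $reset$, and $X_2=\{0,1\}$. A state $s<n$ leads to $s+1$ if $a\equiv b\pmod 2$. All other moves lead to $0$. In the game $G_j$, where $1\le j\le k$, action $j$ in state $n$ pays $(1+b)/2$. Every other move except $reset$ pays $p^2(1+b)/2$. These payoffs are positive and generic.

An informed agent who plays uniformly random parities reaches state $n$ in round $T$ with probability $p$. Hence $V(T)\ge p/(2(n+2))=5p/k$.

Now fix a learning algorithm, draw $j$ uniformly, and let the opponent toss fair coins. A visit to state $n$ requires matching the preceding $n$ coins, and different visits use disjoint coins. So a visit in a given round has probability at most $p$, and visits in two given rounds have probability at most $p^2$. Play up to and including the action at the first visit is independent of $j$. Counting small payoffs, first visits and repeat visits separately, the expected payoff in a round $i\le 2^n/k$ is at most

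$$p^2+p/k+(i-1)p^2\le 2p/k.$$

Thus, for each $l\le2^n/k$, the expected average over $l$ rounds is at most $\frac25V(T)$ in some $G_j$. With $\epsilon=\delta=\frac14$, the guarantee requires at least $\frac9{16}V(T)$, whether it refers to realized or to expected payoffs. Therefore $\hat l>2^n/k$, although all the listed parameters are $O(n)$.

### 2.2 Payoffs with a unit

The argument in [8] tacitly fixes a unit. Its Lemma 6 derives $V(T)-\epsilon/2$ where $(1-\epsilon/2)V(T)$ is claimed, which presumes $V(T)\ge1$.

We prove (1) for all games, with $U_{max}/V(T)$ in place of $U_{max}$ in the learning time. The algorithm does not need to know $V(T)$. This gives the polynomial bound stated in [8] whenever $V(T)$ is at least a constant, or an inverse polynomial in the listed parameters. For example, positive integer payoffs give $V(T)\ge\frac12$. If $V(T)=0$ then (1) is trivial, so we assume $V(T)>0$.

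## 3 The algorithm

Play is divided into *episodes*, each consisting of $T$ rounds followed by $reset$. A *node* is a pair $z=(s,t)$ of a state and a step $1\le t\le T$. Every episode begins at $z_0=(start,1)$ and visits no node twice. The pairs $(s,T+1)$ are called *terminal*.

The algorithm treats the nodes as a small economy:

- Each node $z$ has a *price* $\pi(z)$, its estimate of the payoff remaining in the episode. Terminal pairs always have price $0$.
- Each node has an *account* $y_z(a)$ for every action $a$. We write $Y_z=\sum_a y_z(a)$. Actions with larger accounts are played more often.
- A visited node pays its own price. It collects the payoff of the round and the price of the next node.
- A node whose money runs low goes *bankrupt*. It lowers its price, and its accounts are filled again.

We divide all payoffs by $TU_{max}$, so that they lie in $[0,1/T]$. With $m=|X_1|$ actions and $N=|S|T$ nodes, the constants are

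$$\theta=\frac{\epsilon}{6T},\qquad\rho=1-\theta,\qquad c=\frac2\theta,\qquad B=\frac{mc}\theta,\qquad M=\frac{N(c+B)}\delta.$$

> **Initialization.** For every node $z$, set $\pi(z):=1$ and *fill* $z$, that is, set all its accounts to $M$.
>
> **In each of the first $T$ rounds of an episode,** at the current node $z$:
>
> 1. Play action $a$ with probability $\dfrac{c+y_z(a)}{mc+Y_z}$.
> 2. Observe the rescaled payoff $r$ and the next pair $z'$. Let $g:=r+\pi(z')$.
> 3. Multiply all accounts of $z$ by the common factor $1-\pi(z)/Y_z$. Then add $g$ to $y_z(a)$.
> 4. If now $Y_z<B$ (bankruptcy), set $\pi(z):=\rho\,\pi(z)$ and fill $z$.
>
> **In the last round of an episode,** play $reset$.

A round takes $O(m)$ arithmetic operations. At the start of every round $Y_z\ge B>1\ge\pi(z)$. Hence the factor in step 3 lies in $(0,1)$, and accounts stay nonnegative. Also, $0\le g\le2$.

## 4 The analysis

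**Theorem 1.** *For every multi-stage game, every horizon $T$ and all $0<\epsilon,\delta<1$, the algorithm of Section 3 satisfies (1) against every policy of the opponent, with*

$$\hat l=poly\left(|X_1|,|S|,T,\frac{U_{max}}{V(T)},\frac1\epsilon,\frac1\delta\right).$$

The proof uses the following notation.

1. For $z=(s,t)$, let $r_z(a,b)=U_s(a,b)/(TU_{max})$ and $z_{ab}=(f(s,a,b),t+1)$.

2. Define values $v(z)\in[0,1]$ backwards, by $v=0$ on terminal pairs and
$$v(z)=\max_{x\in\Delta(X_1)}\min_{b\in X_2}\sum_ax(a)\big(r_z(a,b)+v(z_{ab})\big).\tag{2}$$
Let $x_z$ be a mixed action attaining the maximum.

3. Against any policy, the opponent can answer each mixed action of the agent with a minimizing $b$ in (2). By backward induction, this holds the expected rescaled payoff of the first $T$ rounds to at most $v(z_0)$. Hence
$$(T+1)V(T)\le TU_{max}\,v(z_0).\tag{3}$$

4. The *potential* of a node is
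$$\phi_z=\prod_a\big(c+y_z(a)\big)^{-x_z(a)}.$$
It equals $1/(c+M)$ when $z$ has just been filled. It exceeds $1/(c+B)$ when $Y_z<B$.

The first lemma implies that the potential does not grow in expectation if $x_z$ would earn slightly more than the price.

**Lemma 1 (One round).** *Consider a round at node $z$, and condition on the history and on the opponent's current action $b$. Let $g(a)=r_z(a,b)+\pi(z_{ab})$, and let $\phi'_z$ be the potential after step 3. Then*

$$E\left[\frac{\phi_z'}{\phi_z}\right]\le\frac{Y_z-\rho^2\sum_ax_z(a)g(a)}{Y_z-\pi(z)}.$$

An action with a small account is rarely played, but its relative gain is large when it is played. The two effects cancel, which is why the agent need not observe the opponent.

*Proof.* Drop the index $z$. Let $w(a)$ and $w'(a)$ be the values of $c+y(a)$ before and after step 3. Let $I_a$ be the indicator that $a$ is played. Then

$$w'(a)\ge(1-\pi/Y)\big(w(a)+g(a)I_a\big).$$

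The players draw independently, so $I_a=1$ with probability $w(a)/(mc+Y)$. Therefore

$$\Big(1-\frac\pi Y\Big)E\left[\frac{w(a)}{w'(a)}\right]\le1-\frac{w(a)}{mc+Y}\cdot\frac{g(a)}{w(a)+g(a)}\le1-\frac{\rho^2g(a)}Y.$$

The last step uses $\frac{w(a)}{w(a)+g(a)}\ge\frac c{c+2}\ge\rho$ and $\frac Y{mc+Y}\ge\frac B{mc+B}\ge\rho$. By the weighted arithmetic–geometric mean inequality,

$$\frac{\phi'}\phi=\prod_a\left(\frac{w(a)}{w'(a)}\right)^{x(a)}\le\sum_ax(a)\frac{w(a)}{w'(a)}.$$

Taking expectations gives the claim. □

**Lemma 2 (Prices stay high).** *With probability at least $1-\delta$, we have $\pi(z_0)\ge\rho^{3T}v(z_0)$ at all times.*

Once a price is low enough, Lemma 1 keeps the node's potential from growing in expectation. Another bankruptcy would require it to grow by a factor of more than $N/\delta$.

*Proof.* Give each pair $z=(s,t)$ the *target* $\rho^{3k}v(z)$, where $k=T+1-t$. Initially every price is at least its target. Call a node *critical* if $\rho\,\pi(z)$ is below its target. Call the first bankruptcy of any critical node the *failure*. Until the failure, all prices remain at least their targets. It therefore suffices to bound the probability that the failure ever occurs.

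Let $z$ be critical before the failure. Every successor satisfies $\pi(z_{ab})\ge\rho^{3k-3}v(z_{ab})$. By (2), for every $b$,

$$\rho^2\sum_ax_z(a)\big(r_z(a,b)+\pi(z_{ab})\big)\ge\rho^{3k-1}v(z)>\pi(z).$$

By Lemma 1, step 3 at $z$ does not increase $\phi_z$ in conditional expectation.

Let $\Phi$ be the sum over all nodes in which a critical node contributes $\phi_z$ and any other node contributes $1/(c+M)$. If the failure occurs, freeze $\Phi$ just after step 3 of that round. A node can become critical only when it is filled, and at that moment $\phi_z=1/(c+M)$. So $\Phi$ starts at $N/(c+M)$ and changes only through step 3 at critical nodes. It is therefore a nonnegative supermartingale.

From the failure on, $\Phi>1/(c+B)$. By Markov's inequality, the probability of failure within the first $l$ rounds is at most $N(c+B)/(c+M)\le\delta$. Now let $l\to\infty$. □

**Lemma 3 (Prices are earned).** *Let $D=2NmM/\theta$, and let $\pi_e$ be the price of $z_0$ at the start of episode $e$. In every play and for every $K\ge1$, the total rescaled payoff of the first $K$ episodes is at least*

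$$\sum_{e=1}^K\pi_e-D\sqrt K.$$

Payments between nodes cancel. What $z_0$ pays must therefore come from payoffs or from fillings, and fillings are rare.

*Proof.* Step 3 changes the total money in all accounts by exactly $r+\pi(z')-\pi(z)$. The price of $z'$ does not change before $z'$ pays it in the next round, and terminal prices are $0$. Over episode $e$, these changes thus add up to the payoff of the episode minus $\pi_e$. The total money is never negative. So it remains to show that the fillings, including the initial ones, add at most $D\sqrt K$.

A node that goes bankrupt at price $\rho^j$ has lost more than $mM-B>1$ since it was last filled. During that time it lost at most $\rho^j$ per episode. Hence $K\rho^j>1$, and so $j<(\ln K)/\theta$. A node goes bankrupt at most once for each $j\ge0$, so the number of times it is filled is at most

$$2+\frac{\ln K}\theta\le\frac{2+\ln K}\theta\le\frac{2\sqrt K}\theta.$$

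There are $N$ nodes, and each filling adds at most $mM$. □

*Proof of Theorem 1.* Put

$$\hat l=(T+1)\left\lceil\left(\frac{4DU_{max}}{\epsilon V(T)}\right)^2\right\rceil,$$

which is polynomially bounded as claimed. Write $v_0=v(z_0)$. Let $l\ge\hat l$, and let $K=\lfloor l/(T+1)\rfloor$ be the number of completed episodes. By (3), $v_0\ge V(T)/U_{max}$. Thus $\sqrt K\ge4D/(\epsilon v_0)$, and

$$\frac\epsilon2Kv_0\ge2D\sqrt K\ge D\sqrt K+v_0.$$

Suppose that the event of Lemma 2 holds. Since $\rho^{3T}\ge1-3T\theta=1-\epsilon/2$, Lemma 3 shows that the total rescaled payoff of the first $l$ rounds is at least

$$\Big(1-\frac\epsilon2\Big)Kv_0-D\sqrt K\ge(1-\epsilon)(K+1)v_0.$$

Multiplying by $TU_{max}$ and applying (3) gives

$$\sum_{i=1}^lU^i\ge(1-\epsilon)(K+1)(T+1)V(T)\ge(1-\epsilon)\,l\,V(T).$$

The event of Lemma 2 has probability at least $1-\delta$ and does not depend on $l$. This proves (1). □

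## 5 Conclusions

The safety level of an unknown multi-stage game can be approached in polynomial time without reconstructing the game or the opponent's actions. Two facts suffice: prices are unlikely ever to fall too low, and the quoted prices are nearly earned. The first comes from a single supermartingale, so the guarantee holds in all late rounds at once. The proof does not use genericity, and the learning time does not depend on $|X_2|$. We have not optimized the polynomial, and we leave open whether an equally short argument can match the rates of [9, 10, 15].
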